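# Graph Connectivity and the Exceptional Set of Low-Rank Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

A mask which identifies a generic matrix of rank $r$ still fails on an exceptional set of matrices. In this paper, we show that the size of this set is governed by the vertex connectivity $\kappa$ of the mask. For every $r\ge2$ and every $\kappa$, we determine the largest and the smallest codimension the exceptional set can have. The largest is $\max\{0,\kappa-r+1\}$. The smallest is $0$ for $\kappa<2r^2$, and $\min\{\kappa-r^2,\ r(\kappa-2r^2+1)\}$ otherwise. We also find the exact number of measurements needed to reach a prescribed codimension of at least $2r$ in a large matrix.

## 1. Introduction

Imputation and collaborative filtering rely on the fact that a matrix of low rank can be determined by a small part of its entries. No incomplete set of entries works for all such matrices, so every guarantee has to exclude some of them.

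Probabilistic guarantees exclude the coherent matrices (Candès & Recht, 2009). Király & Tomioka (2012) instead fix the set of observed positions, the mask. Their Proposition 2.4 shows that in rank $r\ge2$, an incomplete mask always fails on some matrix. Their Theorem 2.6 shows that, outside a zero set, identifiability depends on the mask alone. Later work has studied which masks identify a generic matrix (Király et al., 2015; Pimentel-Alarcón et al., 2016; Nicklasson & Tsakiris, 2025).

These results do not say how small the zero set is. This matters because a matrix satisfying even one additional polynomial equation is no longer generic. The natural measure is the codimension of the set of non-identifiable matrices. If it is $c$, then almost every matrix in any irreducible model of codimension less than $c$ is identifiable, even if the model is chosen after seeing the mask. We ask how far the generic guarantee can be improved in this sense.

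Two lines of work are close to ours. The first derives generic uniqueness from connectivity. Lovász & Yemini (1982) began it for rigidity in the plane, and Villányi (2023) settled global rigidity in every dimension by averaging over random vertex orders. For matrix completion, the closest result is due to Garamvölgyi, Jackson, Jordán & Villányi (2025): vertex connectivity $O(r^3)$ suffices to identify a generic matrix. We use Villányi's averaging idea and the Lovász–Yemini construction.

The second line studies low-rank matrices under linear constraints. Eldar et al. (2012) obtain uniqueness from Gaussian measurements by counting dimensions for the difference of two solutions, which has rank at most $2r$. For a mask, this difference is an orthogonal representation of a graph, an object which Lovász et al. (1989) related to connectivity in a different setting.

Our contributions are:

- Upper and lower bounds on the codimension of the exceptional set in terms of vertex connectivity, for masks of any size. In particular, the codimension is positive from connectivity $2r^2$ on.
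- Masks attaining both bounds for every rank $r\ge 2$ and every connectivity.
- The exact number of measurements needed for a prescribed codimension of at least $2r$ in large matrices.

To illustrate the ideas, consider a rank one matrix $A=uv^\top$ and the masks
$$M_1=\begin{pmatrix}1&1&1\\1&0&0\\1&0&0\end{pmatrix},\qquad M_2=\begin{pmatrix}0&1&1\\1&0&1\\1&1&0\end{pmatrix}.$$
Both identify a generic $A$. The graph of $M_1$ is a tree, and the single equation $u_1=0$ destroys identifiability. The graph of $M_2$ is a cycle, and two of the six numbers $u_i,v_j$ must vanish before identifiability is lost. In both cases the codimension equals the vertex connectivity.

In rank $r$, each completely known block can be factored in an $r^2$-dimensional family of ways. This freedom can absorb $r^2$ of the equations which link the block to the rest of the matrix. Zero rows provide a second obstruction, since they raise the connectivity without linking anything. We will show that these two effects determine the worst case. For $r=2$ the result is:

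| vertex connectivity | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|
| smallest codimension | 0 | 2 | 4 | 6 | 7 | 8 |
| largest codimension | 6 | 7 | 8 | 9 | 10 | 11 |

## 2. Theory of the Exceptional Set

### 2.1. The Exceptional Set - an Algebraic Problem

Throughout, $2\le r\le m\le n$. We write $\mathcal M=\mathcal M(r;m\times n)$ for the variety of complex $(m\times n)$-matrices of rank at most $r$. It is irreducible of dimension $r(m+n-r)$. A masking $\Omega$ sends a matrix to its entries at a fixed set of positions. We call $\Omega$ *incomplete* if some position is not observed.

**Definition 2.1.** A matrix $A\in\mathcal M$ is *exceptional* for $\Omega$ if $\Omega(A)=\Omega(B)$ for some $B\in\mathcal M$ with $B\neq A$. We denote the set of exceptional matrices by $\mathcal E(\Omega)$, and put
$$c(\Omega)=\dim\mathcal M-\dim\mathcal E(\Omega).$$

The set $\mathcal E(\Omega)$ is constructible and defined over $\mathbb Q$, and it is non-empty when $\Omega$ is incomplete. The masking is generically injective exactly when $c(\Omega)\ge1$.

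**Problem 2.2.** *How large, and how small, can $c(\Omega)$ be, given the connectivity of the mask?*

We will measure dimensions by transcendence degrees.

**Notations 2.3.** Let $V$ be the set of all $m+n$ rows and columns. A *configuration* $a$ assigns a vector $a_v\in\mathbb C^r$ to each $v\in V$. It is a *factorization* of the matrix with entries $A_{ij}=a_i^\top a_j$. We write $\operatorname{td}$ for transcendence degree over $\mathbb Q$. The *defect* of a set $S\subseteq V$ is
$$\operatorname{def}(S)=r|S|-\operatorname{td}(a_v:v\in S).$$

Recall that if a constructible set is defined over a finitely generated field $F\subset\mathbb C$, then its dimension is the largest transcendence degree over $F$ of any of its points. Choosing a point *generically* will mean attaining this maximum over the field generated by all earlier choices.

**Lemma 2.4.** *For any configuration, the following hold.*

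*(i) The defect is non-negative, and $\operatorname{def}(S\cup T)\ge\operatorname{def}(S)+\operatorname{def}(T)$ for disjoint $S,T$.*

*(ii) If the vectors of $S$ lie in a subspace of dimension $s<r$, then $\operatorname{def}(S)\ge(r-s)(|S|-s)$.*

*(iii) If $\operatorname{def}(S)>0$, then removing a suitable element of $S$ lowers the defect by at least one.*

*Proof.* Part (i) follows from subadditivity of transcendence degree. In (ii), we may assume $|S|\ge s$. The vectors then form a point of $\mathcal M(s;|S|\times r)$, which has codimension $(r-s)(|S|-s)$. In (iii), some coordinate of some $a_v$ is algebraic over all other coordinates in $S$. Removing $v$ then lowers the transcendence degree by at most $r-1$. □

**Lemma 2.5.** *Let $\Omega$ be incomplete.*

*(i) For each $B\in\mathcal M$ and each finitely generated field $F$, some factorization of $B$ has transcendence degree at least $r^2$ over $F$.*

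*(ii) Some exceptional matrix has a factorization with $\operatorname{def}(V)\le c(\Omega)$.*

*(iii) Every factorization of an exceptional matrix of rank exactly $r$ has $\operatorname{def}(V)\ge c(\Omega)$.*

*Proof.* The map from configurations to $\mathcal M$ is surjective, and $\dim\mathcal M=r|V|-r^2$. By the fiber dimension theorem (Mumford, 1999, I.8), all its fibers have dimension at least $r^2$. This gives (i).

For (ii), take $A\in\mathcal E(\Omega)$ with $\operatorname{td}(A)=\dim\mathcal E(\Omega)$, and apply (i) with $F=\mathbb Q(A)$.

For (iii), the factorizations of a rank $r$ matrix form one orbit of $GL_r$. Hence $\operatorname{td}(a)\le\operatorname{td}(A)+r^2\le\dim\mathcal E(\Omega)+r^2$. □

**Lemma 2.6.** *Let $A,B\in\mathcal M$ satisfy $\Omega(A)=\Omega(B)$, and let $a$ be a factorization of $A$.*

*(i) Suppose $A=B$ on $I\times J$, and the vectors of $I$ and of $J$ each span $\mathbb C^r$. Then $B$ has a factorization $b$ with $b=a$ on $I\cup J$.*

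*(ii) Let $b$ be a factorization of $B$, and let $v\in V$. Consider those $w$ which share an observed position with $v$ and satisfy $b_w=a_w$. If their vectors span $\mathbb C^r$, then $b_v=a_v$.*

*Proof.* In (i), the common submatrix has rank $r$, so its two factorizations differ by an element of $GL_r$. Apply this element to a factorization of all of $B$. In (ii), the vector $a_v-b_v$ is orthogonal to a spanning set. □

### 2.2. The Exceptional Set - a Combinatorial Problem

**Definition 2.7.** The *adjacency graph* $G(\Omega)$ is the bipartite graph on $V$ whose edges are the observed positions. Its *connectivity* $\kappa(\Omega)$ is the least number of vertices whose removal leaves a disconnected graph.

Every vertex has degree at least $\kappa(\Omega)$. We start with the upper bound, which quantifies Proposition 2.4 of Király & Tomioka (2012).

**Proposition 2.8.** *Every incomplete masking satisfies $c(\Omega)\le\max\{0,\kappa(\Omega)-r+1\}$.*

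*Proof.* Let $S$ be a disconnecting set of size $\kappa=\kappa(\Omega)$, consisting of $p$ rows and $q$ columns. Some column has degree less than $m$, so $\kappa<m\le n$. Thus both rows and columns remain outside $S$. It follows that some row $i$ and some column $j$ lie in different components of $G(\Omega)-S$. Let $W$ be the component of $j$.

Choose the row vectors of $S$ generically among the $p$-tuples which do not span $\mathbb C^r$, and let $\xi\ne0$ be orthogonal to them. Do the same for the columns of $S$, obtaining $\eta\neq0$. Choose all other vectors generically. The resulting matrix $A$ has rank $r$, and
$$\operatorname{def}(V)=\max\{0,p-r+1\}+\max\{0,q-r+1\}\le\max\{0,\kappa-r+1\}.$$

Take $\lambda\ne0$ such that $g=I+\lambda\xi\eta^\top$ is invertible. Multiply the column vectors of $W$ by $g$, and its row vectors by $g^{-\top}$. This preserves all entries inside $W$ and between $W$ and $S$, and hence all observed entries. It changes the entry $(i,j)$ by $\lambda(a_i^\top\xi)(\eta^\top a_j)\neq0$. So $A$ is exceptional, and Lemma 2.5 (iii) applies. □

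The main work lies in the lower bound. It rests on the following statement, which we prove in Section 2.3.

**Proposition 2.9.** *Let $\kappa(\Omega)\ge2r^2$. Let $a$ be a configuration without zero vectors, with $\operatorname{def}(V)\le r^2-1$. Then its matrix is not exceptional.*

We can now state the answer to Problem 2.2. Put
$$f_r(\kappa)=\begin{cases}0,&\kappa<2r^2,\\ r(\kappa-2r^2+1),&2r^2\le\kappa\le2r^2+r,\\ \kappa-r^2,&\kappa\ge2r^2+r.\end{cases}$$
For $\kappa\ge2r^2$, this is the minimum of the last two expressions.

**Theorem 2.10.** *Every incomplete masking of connectivity $\kappa$ satisfies*
$$f_r(\kappa)\le c(\Omega)\le\max\{0,\kappa-r+1\}.$$
*For every $r\ge2$ and $\kappa\ge1$, each bound is attained by some masking of connectivity $\kappa$.*

*Proof.* The upper bound is Proposition 2.8. The maskings attaining the bounds are given in Propositions 3.1 to 3.3.

For the lower bound, let $\kappa\ge2r^2$, and suppose that $c(\Omega)<f_r(\kappa)$. By Lemma 2.5 (ii), there are matrices $A\ne B$ in $\mathcal M$ with $\Omega(A)=\Omega(B)$, and a factorization $a$ of $A$ with $\operatorname{def}(V)<f_r(\kappa)$.

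Each zero vector contributes $r$ to the defect. Since $\operatorname{def}(V)<r(\kappa-2r^2+1)$, there are at most $\kappa-2r^2$ zero vectors. Delete their vertices. Then delete further vertices until exactly $\kappa-2r^2$ are gone, using Lemma 2.4 (iii) whenever the defect is still positive.

The remaining set $V'$ has no zero vectors and induces a graph of connectivity at least $2r^2$. Since $\operatorname{def}(V)\le\kappa-r^2-1$, we also have
$$\operatorname{def}(V')\le\max\{0,\ \operatorname{def}(V)-(\kappa-2r^2)\}\le r^2-1.$$
By Proposition 2.9, the submatrices of $A$ and $B$ on $V'$ are equal.

By Lemma 2.4 (ii), any $2r^2$ vectors of $V'$ span $\mathbb C^r$. Moreover, every vertex of $V$ has at least $2r^2$ neighbors in $V'$. Lemma 2.6 (i) therefore gives a factorization $b$ of $B$ with $b=a$ on $V'$, and Lemma 2.6 (ii) gives $b=a$ on $V$. This contradicts $A\neq B$. □

**Remark 2.11.** The lower bound also holds for real matrices, since the real points of a variety of dimension $e$ have real dimension at most $e$.

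Vertex connectivity cannot be replaced by the edge connectivity used in Proposition 2.13 (iii) of Király & Tomioka (2012). Two large complete blocks sharing one row have large edge connectivity, but $c(\Omega)=0$ by Proposition 2.8.

**Remark 2.12.** The deletion argument can also be combined with a theorem about generic matrices. With that of Garamvölgyi et al. (2025), it gives $c(\Omega)\ge\kappa-O(r^3)$. However, by Proposition 3.1, no generic connectivity threshold can give more than $\kappa-2r^2+1$ in this way. This is why Proposition 2.9 has to treat non-generic configurations.

### 2.3. An Algebraic Combinatorial Parameter Count

Suppose that $a$ is a counterexample to Proposition 2.9, with matrix $A$ and a second completion $B\ne A$. By Lemma 2.5 (i), there is a factorization $b$ of $B$ with $\operatorname{td}(a,b)\ge\operatorname{td}(a)+r^2$. Define non-zero vectors in $\mathbb C^{2r}$ by
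$$x_i=(a_i,b_i)\ \text{ for rows } i,\qquad x_j=(a_j,-b_j)\ \text{ for columns } j.$$
Then $x_i^\top x_j=A_{ij}-B_{ij}$. So adjacent vertices have orthogonal vectors, while some row and some column do not. Furthermore,
$$\operatorname{td}(x)\ge r|V|-\operatorname{def}(V)+r^2\ge r|V|+1.\tag{1}$$

We will contradict (1). In the rest of this section, spans refer to the vectors $x_v$, and orthogonality to the standard bilinear form.

**Lemma 2.13.** *Let a set $I$ of rows span dimension $s<r$, and let a set $J$ of columns span dimension $t<r$. Then*
$$|I|+|J|\le2r^2-2(r-s)(r-t).$$

*Proof.* By symmetry, assume $s\ge t$. If $s=0$, both sets are empty, because there are no zero vectors. So let $s\ge1$. The $a_v$ are projections of the $x_v$, so Lemma 2.4 gives
$$(r-s)(|I|-s)+(r-t)(|J|-t)\le r^2-1.$$
We have $r-t\ge r-s$, as well as $s(r-s)\ge r-1$ and $r+2\le 2r$. Therefore
$$|I|+|J|\le s+t+\frac{r^2-1}{r-s}\le s(r+2)+t\le2rs+2t(r-s).$$
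The last expression equals $2r^2-2(r-s)(r-t)$. □

Take one of the two sets to be empty. We find that a subspace of dimension $s<r$ contains the vectors of at most $2rs$ rows, and of at most $2rs$ columns. All degrees are at least $2r^2$, so:

(∗) *For every vertex $v$, a subspace of dimension $s<r$ misses the vectors of at least $2r(r-s)$ neighbors of $v$.*

In particular, the neighbors of each vertex span dimension at least $r$. We call a vertex *flat* if they span dimension exactly $r$.

**Lemma 2.14.** *Let $v$ be a vertex which is not flat. Order $V$ uniformly at random, and let $\rho$ be the dimension spanned by the neighbors which precede $v$. Then $\mathbb E\rho\ge r$.*

*Proof.* Suppose that every subspace of dimension $s$ misses at least $k$ neighbors. We claim that
$$\Pr(\rho=s\mid\rho\ge s)\le\frac1{k+1}.\tag{2}$$
To see this, expose the order until the neighbors seen first span dimension $s$, and condition on $v$ not having appeared. At least $k$ neighbors lie outside this span, and none of them has appeared. For $\rho=s$, the vertex $v$ must precede them all. The same argument applies to any subset of the neighbors.

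Since $v$ is not flat, every subspace of dimension $r$ misses a neighbor. There are two cases.

*Case 1: some subspace of dimension $r$ misses exactly one neighbor $w$.* Define $\rho'$ like $\rho$, but ignoring $w$. By (∗) and (2), we have $\Pr(\rho'=s)\le1/(2r(r-s))$ for $s<r$. Hence
$$\mathbb E\rho'\ge r-\sum_{s=0}^{r-1}\frac{r-s}{2r(r-s)}=r-\frac12.$$
With probability $1/2$, the vertex $w$ precedes $v$, and then $\rho=\rho'+1$. So $\mathbb E\rho\ge r$.

*Case 2: every subspace of dimension $r$ misses at least two neighbors.* By (2), we have $\mathbb E(\rho\mid\rho\ge r)\ge r+2/3$. Apply (∗) and (2) to $s=r-j$ for $1\le j\le r$. This gives
$$\mathbb E\rho\ge r+\frac23-\sum_{j=1}^r\frac{j+2/3}{2rj+1}=r+\frac16-\frac{4r-3}{6r}\sum_{j=1}^r\frac1{2rj+1}.$$
The right side exceeds $r$, because
$$(4r-3)\sum_{j=1}^r\frac1{2rj+1}\le\frac{4r-3}{2r+1}+\frac{(4r-3)(r-1)}{4r+1}=r-\frac5{2r+1}+\frac5{4r+1}<r.\qquad\square$$

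*Proof of Proposition 2.9.* We attach an $r$-dimensional subspace $P\subset\mathbb C^{2r}$ to each flat vertex. For a column, $P$ is the span of its neighbors. For a row, $P$ is the orthogonal complement of that span. We call the distinct subspaces $P_1,\dots,P_N$ obtained in this way *blocks*, allowing $N=0$.

The *members* of a block $P$ are the rows $i$ with $x_i\in P$ and the columns $j$ with $x_j\in P^\perp$. The *boundary* $\partial P$ consists of the members which have a neighbor that is not a member.

A flat vertex defining $P$ is a member, and so are all its neighbors. It therefore lies outside $\partial P$. Not every vertex is a member, since $A\ne B$. Removing $\partial P$ separates the flat vertex from the non-members, so
$$|\partial P|\ge2r^2.\tag{3}$$

We now adjoin all blocks and all vectors to $\mathbb Q$, one at a time. A block is adjoined through the entries of its reduced echelon basis. The *cost* of a step is the increase in transcendence degree. A vector lying in an $e$-dimensional subspace defined over the current field costs at most $e$.

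In the first phase, we adjoin $P_1,\dots,P_N$ in order. Immediately after $P_\ell$, we adjoin the vectors of those vertices for which $P_\ell$ is the second block they are a member of. In the second phase, we adjoin all remaining vectors, following a uniformly random order of $V$. There are four kinds of costs.

*Members of at least two blocks.* Such a vector lies in $P\cap P'$ or in $P^\perp\cap P'^\perp$, for two distinct blocks already adjoined. It costs at most $r-1$.

*Members of exactly one block $P$.* Such a vector costs at most $r$. If its vertex lies in $\partial P$, fix a neighbor $w$ which is not a member. With probability at least $1/2$, the vector $x_w$ is adjoined earlier. Orthogonality to $x_w$ is then a non-trivial linear condition on $P$, or on $P^\perp$, respectively. So the expected cost is at most $r-1/2$.

*Members of no block.* Such a vertex is not flat. Its vector is orthogonal to all neighbors already adjoined, and these include the neighbors preceding it in the random order. By Lemma 2.14, the expected cost is at most $2r-\mathbb E\rho\le r$.

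*Blocks.* Let $K_\ell$ be the set of members of $P_\ell$ adjoined before $P_\ell$. Let the rows of $K_\ell$ span dimension $s$, and its columns dimension $t$. Then $P_\ell$ lies between subspaces of dimensions $s$ and $2r-t$, both defined over the current field. Such subspaces $P_\ell$ form a Grassmannian of dimension $(r-s)(r-t)$, which bounds the cost. We claim that
$$(r-s)(r-t)\le\tfrac12\,|\partial P_\ell\setminus K_\ell|.\tag{4}$$
This is trivial if $s=r$ or $t=r$. Otherwise it follows from (3) and Lemma 2.13.

By (4), we can pay for $P_\ell$ by charging $1/2$ to each vertex of $\partial P_\ell\setminus K_\ell$. A member of several blocks is charged only by its first two, so by at most $1$ in total. A member of exactly one block is charged $1/2$ only if it lies on the boundary. After charging, every vertex has expected cost at most $r$.

For every order, the total cost is at least $\operatorname{td}(x)$. Hence $\operatorname{td}(x)\le r|V|$, contradicting (1). □

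## 3. Extremal Masks

We now show that the bounds are tight. By a *complete piece* we mean a set of rows and columns on which all positions are observed. By a *bar* we mean an observed position joining two pieces.

The first family attains the first two ranges of $f_r$. Without the zero rows, it is the construction of Lovász & Yemini (1982) with bipartite pieces.

**Proposition 3.1.** *For every $\kappa\ge1$, some incomplete masking of connectivity $\kappa$ has $c(\Omega)\le r\max\{0,\kappa-2r^2+1\}$.*

*Proof.* Put $k=\min\{\kappa,2r^2-1\}$ and $z=\kappa-k$, and take $L>\max\{\kappa,r\}$. Replace each of the $2k$ vertices of $K_{k,k}$ by a complete $L\times L$ piece. Replace each of its $k^2$ edges by a bar, keeping the bars vertex-disjoint. Call this masking $\Omega_0$, with vertex set $V_0$. Obtain $\Omega$ by adding $z$ fully observed rows.

Remove fewer than $\kappa$ vertices. Every piece stays connected and keeps a column. If an added row survives, it connects all pieces. Otherwise fewer than $k$ bars are destroyed, and the graph stays connected because $K_{k,k}$ is $k$-edge-connected. On the other hand, removing the added rows and the $k$ bar ends in one piece disconnects the graph. So $\kappa(\Omega)=\kappa$.

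The entries of a piece vary in a variety of dimension $2rL-r^2$. The image of $\Omega_0$ therefore has dimension at most
$$r|V_0|-2kr^2+k^2=r|V_0|-k(2r^2-k)\le r|V_0|-(2r^2-1)<r|V_0|-r^2.$$
Hence a generic matrix is exceptional for $\Omega_0$. Appending $z$ zero rows gives exceptional matrices for $\Omega$, and these form a family of codimension $rz$. □

The second family attains the last range of $f_r$.

**Proposition 3.2.** *For every $\kappa\ge r^2$, some incomplete masking of connectivity $\kappa$ has $c(\Omega)\le\kappa-r^2$.*

*Proof.* Take two complete $\kappa\times\kappa$ pieces $I_1\times J_1$ and $I_2\times J_2$. Join them by $\kappa$ vertex-disjoint bars, with $\kappa-1$ of them in $I_1\times J_2$ and the last one in $I_2\times J_1$. Removing fewer than $\kappa$ vertices leaves both pieces connected and one bar intact. Some vertex has degree $\kappa$, so the connectivity is exactly $\kappa$.

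Choose a generic $(r\times r)$-matrix $h$ with $h_{11}=1$. For each of the first $\kappa-1$ bars $(i,j)$, choose $(a_i,a_j)$ generically on the irreducible quadric $u^\top hv=0$. Choose all other vectors generically. The resulting matrix $A$ has rank $r$, and
$$\operatorname{td}(h,a)=(r^2-1)+r|V|-(\kappa-1).$$

The matrices $uv^\top$ with $u^\top hv=0$ span a hyperplane in $\mathbb C^{r\times r}$. Indeed, after a change of basis, this says that the traceless matrices of rank one span all traceless matrices. As the quadric is irreducible and $\kappa-1\ge r^2-1$, the matrices $a_ia_j^\top$ of the chosen bars already span this hyperplane. They thus determine $h$, and so $\operatorname{def}(V)=\kappa-r^2$.

It remains to show that $A$ is exceptional. For invertible $g=I+\lambda h$, multiply the vectors of $J_2$ by $g$ and those of $I_2$ by $g^{-\top}$. This preserves both pieces and the first $\kappa-1$ bars. The last bar $(i,j)$ changes by $-\lambda\varphi(\lambda)$, where
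$$\varphi(\lambda)=a_i^\top h(I+\lambda h)^{-1}a_j=\sum_{\ell=1}^r\frac{\gamma_\ell\mu_\ell}{1+\lambda\mu_\ell}.$$
Here the $\mu_\ell$ are the distinct non-zero eigenvalues of $h$, and $\gamma_\ell=a_i^\top\Pi_\ell a_j$ for the corresponding eigenprojections $\Pi_\ell$.

By genericity, the $\gamma_\ell$, their sum, and $\varphi(0)$ are all non-zero. So the numerator of $\varphi$ has degree $r-1\ge1$, and it vanishes neither at $0$ nor at any $-1/\mu_\ell$. Any root gives an invertible $g\ne I$ which preserves all observed entries. The vectors of $I_2$ and of $J_1$ each span $\mathbb C^r$, so some entry in $I_2\times J_1$ changes. Lemma 2.5 (iii) finishes the proof. □

**Proposition 3.3.** *For every $\kappa\ge1$, some incomplete masking of connectivity $\kappa$ has $c(\Omega)=\max\{0,\kappa-r+1\}$.*

*Proof.* Take a complete $L\times L$ piece with $L>\max\{\kappa,r\}$, and add one column with $\kappa$ observed entries. The connectivity is $\kappa$. By Proposition 2.8, we may assume $\kappa\ge r$, and we only need the lower bound.

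If $\operatorname{def}(V)\le\kappa-r$, then any $\kappa$ vectors span $\mathbb C^r$, by Lemma 2.4 (ii). By Lemma 2.6, the matrix is then not exceptional. Now apply Lemma 2.5 (ii). □

This completes the proof of Theorem 2.10. Finally, we determine the number of measurements needed for a prescribed codimension. The optimal masks are cyclic bands, like the minimum graphs of given connectivity of Harary (1962).

**Theorem 3.4.** *Let $k\ge2r$ and $d=k+r-1$, and let $n\ge m\ge2d^2$. The least number of observed entries in a masking with $c(\Omega)\ge k$ is exactly $(k+r-1)n$.*

*Proof.* By Proposition 2.8, every column needs at least $d$ observed entries.

For the construction, index the rows and the first $m$ columns by $\mathbb Z/m$. Observe $(i,j)$ when $j-i\in\{0,\dots,d-1\}$. In each further column, observe any $d$ entries. Let $a$ be a factorization of $A$ with $\operatorname{def}(V)\le k-1=d-r$, and let $B\in\mathcal M$ satisfy $\Omega(B)=\Omega(A)$. By Lemma 2.5 (ii), it suffices to prove $B=A$.

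By Lemma 2.4 (iii), there is a set $D$ of at most $d-r$ vertices with $\operatorname{def}(V\setminus D)=0$. Any $r$ vectors outside $D$ span $\mathbb C^r$. Since $m\ge2d^2$, we may rotate the indices so that no row or column of $D$ has its index in $\{1,\dots,2d\}$.

By Lemma 2.6 (i), some factorization $b$ of $B$ agrees with $a$ on rows $1,\dots,r$ and columns $r,\dots,2r-1$. For $t=0,\dots,2d-2r$, apply Lemma 2.6 (ii) first to column $2r+t$ and then to row $r+1+t$. This gives $b=a$ on all rows and columns with indices $r,\dots,2d-r+1$. These are at least $d$ consecutive indices.

Let $U$ be the set of vertices of the band with $b_v\ne a_v$, and suppose that $U\neq\emptyset$. After another rotation, all indices of $U$ lie in $\{1,\dots,m-d\}$. So an edge $(i,j)$ inside $U$ satisfies $0\le j-i\le d-1$ as integers.

By Lemma 2.6 (ii), a vertex of $U$ has at most $r-1$ neighbors in the band outside $D\cup U$. It has at least $r$ such neighbors outside $D$, so it has a neighbor in $U$. Let $i,i'$ be the first and last row of $U$, and let $j,j'$ be its first and last column. It follows that $0\le j-i\le d-1$ and $0\le j'-i'\le d-1$. Consider the following four sets:

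- rows $j-d+1,\dots,i-1$, which are neighbors of column $j$;
- columns $i,\dots,j-1$, which are neighbors of row $i$;
- rows $i'+1,\dots,j'$, which are neighbors of column $j'$;
- columns $j'+1,\dots,i'+d-1$, which are neighbors of row $i'$.

They are pairwise disjoint, avoid $U$, and contain $2(d-1)$ vertices in total. Each has at most $r-1$ vertices outside $D$. Since $d\ge3r-1$, we get
$$|D|\ge2(d-1)-4(r-1)>d-r,$$
a contradiction. Thus $U$ is empty. Each further column has at least $r$ neighbors outside $D$, so Lemma 2.6 (ii) gives $B=A$. □

## 4. Conclusion

We have determined how far connectivity can strengthen generic identifiability in matrix completion. Below vertex connectivity $2r^2$, a mask may fail on almost every matrix. From $2r^2+r$ on, the codimension of the exceptional set lies between $\kappa-r^2$ and $\kappa-r+1$, and both values occur. In this range, a maximum flow computation therefore locates the codimension in an interval of length $r^2-r+1$, whatever the size of the matrix.

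For large matrices and codimension at least $2r$, each further unit of codimension costs exactly $n$ measurements. We have not determined the least number of measurements for codimensions from $2$ to $2r-1$, where the parameter count $r(m+n-r)$ competes with the degree bound.
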